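\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathptmx,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\KF}{\mathit{KF}}
\begin{document}

\title{No Optimal Prefix-Free Decompressor Is Suffix-Free:\\
the Worst-Case Loss Is $(\frac12+o(1))\log\log n$ Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A decompressor is fix-free if its domain is both prefix-free and suffix-free, so that descriptions are self-delimiting from either end. Optimal fix-free decompressors exist, and fix-free codes satisfy Kraft's theorem up to one bit. We show that the resulting complexity nevertheless differs from prefix complexity. For a computable non-decreasing $f$, the difference on $n$-bit strings is at most $f(n)+O(1)$ if and only if $\sum_n 4^{-f(n)}/n$ converges. The largest difference is thus $(\frac12+o(1))\log\log n$ for infinitely many $n$, and never more. We also show that strings of equal prefix complexity lose almost equally. When this complexity is a power of two, we give a formula for the loss, up to a triply logarithmic term, in the language of two-part descriptions.
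\end{abstract}

\section{Introduction}

A \emph{decompressor} is a computable partial function $D$ on binary strings. We write $l(y)$ for the length of $y$ and put $C_D(x)=\min\{l(y)\mid D(y)=x\}$. Among the decompressors with prefix-free domain there is an optimal one, $V$, for which $C_V$ is minimal up to $O(1)$. The function $K=C_V$ is \emph{prefix complexity} (see~\cite{suv}). Logarithms are binary.

A set is \emph{fix-free} (or bifix) if none of its elements is a prefix or a suffix of another one. A concatenation of such words can be parsed from either end. These codes have been studied since the 1950s; see~\cite{schnettler}. We call a decompressor fix-free if its domain is.

Fix-free sets can be combined by \emph{framing}. If $\sigma$ ranges over a prefix-free set and every $W_\sigma$ is fix-free, then the strings $\sigma w\sigma^R$ with $w\in W_\sigma$ are distinct and form a fix-free set. (Here $\sigma^R$ is $\sigma$ reversed.) Let $D_0,D_1,\ldots$ be an effective list of all fix-free decompressors, obtained as usual by discarding every description that conflicts with an earlier one. Then
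$$
F(0^e1\,y\,10^e)=D_e(y)
$$
is an optimal fix-free decompressor. We call $\KF=C_F$ \emph{fix-free complexity}. Clearly $K(x)\le\KF(x)+O(1)$. Framing a description by its length gives $\KF(x)\le K(x)+O(\log K(x))$.

Calude, Nies, Staiger and Stephan~\cite{cnss} asked whether an optimal prefix-free decompressor can always be found inside the domain of an optimal plain one. Andreev, Razenshteyn and Shen~\cite{ars} showed that it cannot, by designing a set of forbidden descriptions for this purpose. Their result suggests asking whether a natural restriction, one that costs nothing in Kraft's inequality, can destroy optimality too, and by how much.

Suffix-freeness is such a restriction. Ahlswede, Balkenhol and Khachatrian~\cite{abk} proved that a fix-free code with lengths $n_1,n_2,\ldots$ exists whenever $\sum 2^{-n_i}\le1/2$. (Yekhanin~\cite{yekhanin} improved $1/2$ to $5/8$.) So some fix-free code gives every $x$ a word of length $K(x)+1$. We show that no decompressor achieves this, even up to a constant, and we find exactly which overheads are achievable.

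\begin{theorem}\label{main}
For a computable non-decreasing $f\colon\mathbb N\to\mathbb N$ the following are equivalent:

\textup{(a)} $\KF(x)\le K(x)+f(K(x))+O(1)$ for all $x$;

\textup{(b)} $\KF(x)\le K(x)+f(l(x))+O(1)$ for all $x$;

\textup{(c)} $\displaystyle\sum_{n\ge1}\frac1{n\,4^{f(n)}}<\infty$.
\end{theorem}

For example, with $n=l(x)$, the inequality
$$
\KF(x)\le K(x)+\tfrac12\log\log n+(\tfrac12+\varepsilon)\log\log\log n+O(1)
$$
is true for every $\varepsilon>0$ and false for $\varepsilon=0$. In particular, \emph{no} domain of a prefix-free decompressor contains the domain of an optimal suffix-free one.

We know of no earlier study of $\KF$. The closest results, apart from~\cite{ars}, are two other gaps between description length and a priori probability. G\'acs~\cite{gacs} and Day~\cite{day} proved one for monotone complexity, and Bauwens~\cite{bauwens} proved one for prefix information distance. Theorem~\ref{main} is of the same kind, since the probability that $F$ outputs $x$ on a random input is $\Theta(2^{-K(x)})$ (see the end of Section~\ref{sec:upper}). Here the gap is determined together with its leading constant and lower-order terms.

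Behind the theorem is a fix-free version of the Kraft--Chaitin game. Alice makes \emph{requests}, which are positive integers. A request $n$ has \emph{weight} $2^{-n}$, and the total weight may not exceed~$1$. Bob must answer each request at once by a new word, keeping the set of his words fix-free. He has \emph{overhead} $d$ if every request $n$ gets a word of length at most $n+d$. If he knew all the requests beforehand, overhead $1$ would suffice.

\begin{theorem}\label{game}
If the requests are bounded by $N$, the least overhead that Bob can guarantee is $\frac12\log\log N+O(1)$.
\end{theorem}

One might suspect that only exceptional strings are affected. In fact the loss is essentially a function of $K(x)$. Let $G(n)$ be the least integer $g\ge0$ such that $K(x)\le n$ implies $\KF(x)\le n+g$.

\begin{theorem}\label{all}
For every string $x$, with $n=K(x)$,
$$
\KF(x)-K(x)=G(n)+O(\log(G(n)+2)).
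$$
For every infinite binary sequence, as $x$ ranges over its prefixes,
$$
\limsup\frac{\KF(x)-K(x)}{\log\log K(x)}=\frac12 .
$$
\end{theorem}

Which complexities are the expensive ones? We answer this for powers of two. A \emph{model} for a number $j$ is a program $e$ computing a partial function $\varphi\colon\mathbb N\to\{0,1\}$ with $\varphi(j)=1$. Its \emph{size} is the number of $i\le j$ that it does not rule out, that is, for which $\varphi(i)$ equals $1$ or is undefined. Put
$$
\kappa(j)=\min_{e}\bigl[\,K(e)+\max\{K(e),\lceil\log(\text{size of }e)\rceil\}\,\bigr],
$$
where $e$ ranges over the models for $j$. This is the length of the best two-part description of $j$ when the second part is charged at least as much as the first.

\begin{theorem}\label{formula}
$G(2^j)=\kappa(j)-K(j)+O(\log\log j)$.
\end{theorem}

Informally, strings of complexity $2^j$ lose nothing exactly when $j$ has an optimal two-part description in which the model takes at most half of the bits. Two-part descriptions with finite sets as models are the subject of algorithmic statistics~\cite{vs}. The quantity $\kappa(j)-K(j)$ is a relative of the coarse sophistication of Antunes and Fortnow~\cite{af}.

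Let us explain where $\frac12\log\log n$ comes from. If a set of long words has density $\mu$, then either its beginnings or its endings have density at least $\sqrt\mu$. This square root gives the factor $\frac12$. The second logarithm appears because words of comparable lengths can be separated cheaply: a single label in the middle of a word can be found from both ends.

We use the following standard facts~\cite{suv}.
\begin{itemize}
\item \emph{Kraft--Chaitin lemma.} If Bob's words need only be prefix-free, he can computably answer every request $n$ by a word of length $n$.
\item \emph{Coding theorem.} If $q\ge0$ is lower semicomputable and $\sum_xq(x)<\infty$, then $q(x)=O(2^{-K(x)})$.
\item \emph{Counting.} For some constant $c$ and all $n$, at most $2^{n-K(n)+c}$ strings have $K(x)\le n$, and all strings of length $n-K(n)-c$ are among them.
\end{itemize}

\section{Lower bound}
\label{sec:lower}

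\subsection*{Shadows}

Consider a fix-free set $W$ whose words appear one at a time. At a given moment let $P(m)$ be the set of $m$-bit strings that are proper prefixes of words that have appeared. Define $S(m)$ in the same way for suffixes. Let $p(m)$ and $s(m)$ be the densities of these sets in $\{0,1\}^m$. Both densities are non-decreasing in time and non-increasing in $m$.

For $i\ge1$, the words of \emph{level} $i$ are those with length in $[4^i/2,\,4^i]$. Let $\mu_i$ be their current number divided by $2^{4^i}$. For $i\ge0$ put
$$
z_i=p(4^i)+s(4^i)\in[0,2].
$$

\begin{lemma}[Square root]\label{root}
Suppose that $z_{i-1}-z_i=H$ at some moment, and that by a second moment $z_{i-1}$ has increased by $\Delta$. Then at the second moment $\mu_i\le H+\Delta^2/2$.
\end{lemma}

\begin{proof}
Put $m=4^{i-1}$, and let $P,S,p,s$ refer to the first moment. We count the words of level $i$ present at the second moment.

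Take those whose $m$-bit prefix is in $P(m)$, and pad them with zeros to length $4m$. Since $W$ is prefix-free, the resulting strings are distinct and lie outside $P(4m)$. They extend elements of $P(m)$, as do all elements of $P(4m)$. Hence there are at most $(p(m)-p(4m))2^{4m}$ such words. Likewise, at most $(s(m)-s(4m))2^{4m}$ words have their $m$-bit suffix in $S(m)$. Together these words contribute at most $H$ to $\mu_i$.

Every other word has a new $m$-bit prefix and a new $m$-bit suffix. The new prefixes and the new suffixes have densities $\alpha$ and $\beta$ with $\alpha+\beta=\Delta$. In a word of length $n\ge2m$ the two do not overlap, so there are at most $\alpha\beta2^n$ such words of length $n$. Summing over $n\le4m$, we get a contribution of at most $2\alpha\beta\le\Delta^2/2$.
\end{proof}

\subsection*{Strategy for Alice}

\begin{lemma}\label{alice}
Let $1\le i_0\le i_1$, and let $\delta_{i_0},\ldots,\delta_{i_1}\in[0,1]$ be rationals with $\sum\delta_i^2>4$. There is an algorithm that, given these numbers, watches $W$ and makes \emph{demands} ``$\mu_i\ge\delta_i^2$'' at some of the levels $i_0,\ldots,i_1$, so that however the fix-free set $W$ grows,

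\textup{(1)} the sum of $\delta_i$ over the levels with a demand is at most $3$;

\textup{(2)} one of the demands is never met.
\end{lemma}

\begin{proof}
Alice visits the levels from $i_1$ down to $i_0$. On arriving at level $i$ she computes $H=z_{i-1}-z_i$.
\begin{itemize}
\item If $H\ge\delta_i^2/2$, she moves on immediately.
\item Otherwise she makes the demand, and moves on only when it is met.
\end{itemize}
Her \emph{potential} is the value of $z_i$ at the moment of her arrival at $i$. When she moves from $i$ to $i-1$, it increases by $H+\Delta$, where $\Delta$ is the growth of $z_{i-1}$ while she waited. In the first case the increase is at least $\delta_i^2/2$. In the second case Lemma~\ref{root} gives $\delta_i^2<\delta_i^2/2+\Delta^2/2$, so the increase is at least $\delta_i\ge\delta_i^2/2$.

The potential stays in $[0,2]$. Therefore she cannot get past all the levels, which proves (2). For the same reason the sum of $\delta_i$ over the demands that are met is at most $2$. Only one demand is not met, which proves (1).
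\end{proof}

This gives the lower bound in Theorem~\ref{game}. Let $N$ be large and $I=\lfloor\log_4N\rfloor$. Use the levels $I/2<i\le I$ with $\delta_i=\delta=2^{-k}$, where $k$ is the largest integer such that $\delta^2I/2>4$. Then $k=\frac12\log\log N-O(1)$.

Suppose that Bob can guarantee overhead $k-3$. To enforce a demand at level $i$, Alice makes the request $4^i-(k-3)$ exactly $2\delta^22^{4^i}$ times. The answers have length at most $4^i$, and fewer than $2^{4^i/2}\le\delta^22^{4^i}$ of them are too short for level $i$. So every demand is met. A demand costs weight $2\delta^22^{k-3}=\delta/4$, so by (1) Alice spends at most $3/4$ and her play is legal. This contradicts~(2).

\subsection*{From the game to complexity}

We prove that each of (a) and (b) in Theorem~\ref{main} implies (c). Suppose that the series diverges, but (a) or (b) holds with an integer constant $c_0\ge0$. Let $W$ be the domain of $F$, and put $g_i=f(4^i)$.

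The terms of the series with $4^i\le n<4^{i+1}$ add up to at most $3\cdot4^{-g_i}$, so $\sum4^{-g_i}=\infty$. Call $i$ \emph{relevant} if $g_i\le i$ and $i\ge i_0$, where $i_0$ is a large constant. The sum of $4^{-g_i}$ over the relevant $i$ is still infinite.

For a relevant $i$ let $n=4^i-g_i-c_0$. Then $K(n)\le K(i)+O(1)$. By counting, at least $2^{n-K(i)-O(1)}$ strings have both length and prefix complexity at most $n$. Under either assumption they satisfy $\KF(x)\le4^i$. Since $g_i+K(i)=O(i)$, at least half of them have an $F$-description of level $i$, provided that $i_0$ is large enough. Hence for some constant $\gamma>0$ and all relevant $i$, eventually
\begin{equation}\label{supply}
\mu_i\ge\gamma\,2^{-g_i}\,2^{-K(i)}.
\end{equation}

As in~\cite{ars}, we play one game for each $c=1,2,\ldots$, with capital $2^{-c}$. In game $c$ put $\delta_i=4^{-c}2^{-g_i}$ for relevant $i$ and $\delta_i=0$ for other $i$. Compute $i_1$ such that $\sum_{i\le i_1}\delta_i^2>4$, and run the algorithm of Lemma~\ref{alice}. It makes demands only at relevant levels. Let $q_c(i)=2^{-c}\delta_i/3$ if it makes a demand at level $i$, and $q_c(i)=0$ otherwise.

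The function $\sum_cq_c$ is lower semicomputable and its sum is at most $1$. By the coding theorem, $2^{-K(i)}\ge\gamma'q_c(i)$ with $\gamma'>0$ independent of $c$ and $i$. So for every demand of game $c$, inequality~\eqref{supply} gives
$$
\mu_i\ge\frac{\gamma\gamma'}3\,2^{-g_i}2^{-c}\delta_i=\frac{\gamma\gamma'}3\,2^c\delta_i^2 .
$$
For large $c$ all the demands of game $c$ are therefore met, contrary to Lemma~\ref{alice}.

\section{Construction}
\label{sec:upper}

\subsection*{Statement of the Lemma}

We say that a request $n$ has \emph{scale} $j$ if $2^j\le n<2^{j+1}$.

\begin{lemma}\label{bob}
Let $g\colon\mathbb N\to\mathbb N$ be computable, with $\sum_j4^{-g(j)}\le1/4$. Then Bob has a computable strategy that answers every request $n$ of scale $j$ by a word of length at most $n+g(j)+33$.
\end{lemma}

The lemma gives the remaining parts of Theorems~\ref{main} and~\ref{game}. Suppose that (c) holds. The terms with $2^{j-1}<n\le2^j$ add up to at least $\frac12 4^{-f(2^j)}$, so $\sum_j4^{-f(2^j)}$ converges. We may therefore take $g(j)=f(2^j)+c$ for a suitable constant $c$. Whenever $V(y)$ turns out to be defined, request $l(y)$ and declare Bob's answer a description of $V(y)$. This fix-free decompressor proves (a). The same argument applies to $n\mapsto f(\lfloor n/2\rfloor)$ and gives (b), because $K(x)\le2l(x)$ for all but finitely many $x$.

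For Theorem~\ref{game}, let $J=\lfloor\log N\rfloor$. Take $g(j)=\lceil\frac12\log(J+1)\rceil+2$ for $j\le J$, and $g(j)=j+2$ for $j>J$.

\subsection*{Known quotas}

We first show that constant overhead suffices if Bob knows how the weight is divided between the scales. He need not know how it is divided inside a scale.

\begin{lemma}[Quotas]\label{quota}
Let $b_0,b_1,\ldots$ be a computable sequence of non-negative rationals with sum at most $1$. If for every $j$ the requests of scale $j$ have total weight at most $b_j$, then Bob can guarantee overhead $25$. His strategy is computable uniformly in a program for the sequence.
\end{lemma}

\begin{proof}
We divide the requests into classes. Each $n<128$ forms a class of its own, which is served by distinct $n$-bit strings. A request of scale $j\ge7$ satisfies $k2^{j-2}\le n<(k+1)2^{j-2}$ for some $k\in\{4,5,6,7\}$, and its class is the pair $(k,\,j\bmod3)$. There are $139$ classes, so they can be combined by $8$-bit frames at a cost of $16$ bits.

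It remains to serve one class of the second kind with overhead $9$. From now on we consider only the scales of this class. Put $N_j=k2^{j-2}$. Then $N_i\le N_j/8$ for $i<j$, and a request of scale $j$ satisfies $N_j\le n+9\le11N_j/8$.

\emph{Labels.} Fix $j$ and write $N=N_j$. The \emph{marker} is the string $0^j1$. In an $N$-bit string, find the leftmost marker that starts at a position in $(N/8,5N/8]$. The $2j$ bits after it are the \emph{label} of the string. If there is no such marker, the string has no label. Since $3j\le N/4$, the label ends no later than position $7N/8$. A random $N$-bit string has a given label with probability at most $4^{-j}$.

Let $w$ be a random string of length $n+9$, and let $r$ be a string of $2j$ bits. Consider the event $E_r$: the leftmost marker in $w$ that starts after position $N/8$ starts at some $t\in(N/2,5N/8]$, and is followed by $r$. This event depends only on the positions in $(N/8,7N/8]$. It implies that the $N$-bit prefix of $w$ has label $r$. The $N$-bit suffix is shifted by at most $3N/8$, so its search finds the same marker, and it also has label $r$.

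For a fixed $t$, the marker followed by $r$ appears at $t$ with probability $2^{-j-1}4^{-j}$. Condition on this. Two markers cannot overlap, and each earlier non-overlapping occurrence has probability $2^{-j-1}<1/N$. Fewer than $N/2$ earlier positions matter, so with probability at least $1/2$ none of them starts a marker. There are $N/8\ge2^{j-3}$ values of $t$, and hence
$$
\Pr[E_r]\ge4^{-j}/32 .
$$

\emph{Good words.} At each scale $j$, call the first $\lfloor b_j4^j/4\rfloor+2^j$ of the $4^j$ labels \emph{stop labels}. For a request $n$ of scale $j$, a string of length $n+9$ is \emph{good for $r$} if
\begin{itemize}
\item its $N_j$-bit prefix and its $N_j$-bit suffix both have label $r$;
\item for every scale $i<j$, neither its $N_i$-bit prefix nor its $N_i$-bit suffix has a stop label.
\end{itemize}
The requirement on the shorter prefixes fails with probability at most $\sum_{i\ge7}(b_i/4+2^{-i})\le1/2$, and it depends only on the first $N_j/8$ bits. The same holds for the shorter suffixes and the last $N_j/8$ bits. These two requirements and $E_r$ involve disjoint sets of positions. So the number of strings good for $r$ is at least
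$$
2^{n+9}\cdot\tfrac14\cdot4^{-j}/32=4\cdot4^{-j}\cdot2^n .
$$

\emph{Allocation.} Bob assigns stop labels of scale $j$ to the numbers $n$ of this scale, and never assigns a label twice. He answers a request $n$ by an unused string of length $n+9$ that is good for the label most recently assigned to $n$. If $n$ has no label yet, or these strings are exhausted, he first assigns a new stop label to $n$.

An exhausted label has served weight at least $4\cdot4^{-j}$, so at most $\lfloor b_j4^j/4\rfloor$ labels are exhausted. At most $2^{j-2}$ others are needed, one for each $n$. Thus Bob never runs out of stop labels.

Finally, suppose that an answer $w$ to a request $n$ of scale $j$ is a proper prefix of an answer $w'$. Then the $N_j$-bit prefix of $w'$ has a stop label assigned to $n$. If $w'$ belongs to scale $j$, this label is also assigned to a larger request, which is impossible. If $w'$ belongs to a larger scale, then $w'$ is not good. The argument for suffixes is the same.
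\end{proof}

\subsection*{Strategy for Bob}

We now prove Lemma~\ref{bob}. Replace $g(j)$ by $\min\{g(j),j+2\}$ and put $\varepsilon_j=2^{-g(j)}$. Then $\sum\varepsilon_j^2\le\frac14+\frac1{12}<\frac12$. When a request $n$ of scale $j$ arrives, let $\omega$ be the weight of all requests of this scale so far, including the new one.

If $\omega\le\varepsilon_j$, the request is \emph{ordinary}. Bob replaces it by $n+g(j)$, which has scale $j$ or $j+1$. The requests obtained in this way from scale $j$ have total weight at most $\varepsilon_j^2$. So all ordinary requests can be served by one instance of Lemma~\ref{quota}, with $b_j=\varepsilon_j^2+\varepsilon_{j-1}^2$ and $\varepsilon_{-1}=0$. The answers have length at most $n+g(j)+25$.

If $\omega>\varepsilon_j$, Bob puts the request into the \emph{group} $(j,h)$, where the integer $h$ is defined by
$$
4^{-h-1}<\omega\varepsilon_j\le4^{-h}.
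$$
Then $0\le h<g(j)$, and the total weight of the group is at most $4^{-h}/\varepsilon_j$.

When a group first appears, Bob obtains for it a frame $\sigma$ of length $h+2$ from the usual Kraft--Chaitin lemma. To see that this is possible, let $\Omega_j$ be the final weight of scale $j$. If this scale has groups, then $\varepsilon_j<\Omega_j$. With $h_0$ the least value of $h$ among them, their frames have total weight at most
$$
2^{-h_0-1}<\sqrt{\Omega_j\varepsilon_j}<\Omega_j .
$$
Since $\sum\Omega_j\le1$, the frames of all groups can be chosen in one prefix-free set.

Inside the group, Bob replaces $n$ by $n'=n+g(j)-2h+2$. The new requests have total weight at most $1/4$. Also $n-j+2\le n'\le n+j+4$, so $n'$ is positive and its scale is between $j-1$ and $j+2$. He serves the group by its own instance of Lemma~\ref{quota}, with quota $1/4$ for each of these scales, and frames the answers by $\sigma$. Their length is at most
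$$
n'+25+2(h+2)=n+g(j)+31 .
$$

The answers to ordinary requests form one fix-free set, and the framed answers of all groups form another. One-bit frames combine the two sets. Lemma~\ref{bob} is proved, and with it Theorems~\ref{main} and~\ref{game}.

\medskip
Technical remark: we claimed in the introduction that $\sum_{F(y)=x}2^{-l(y)}=\Theta(2^{-K(x)})$. The upper bound is the coding theorem. For the lower bound we use the greedy argument of~\cite{abk}. Whenever $V(y)$ turns out to be defined, choose $n>l(y)$ larger than all lengths used so far, and give $V(y)$ exactly $2^{n-l(y)-1}$ descriptions of length $n$. Earlier descriptions of total weight $\omega$ exclude at most a fraction $2\omega$ of the $n$-bit strings. Since $\omega+2^{-l(y)-1}\le1/2$, enough strings remain. The resulting fix-free decompressor is one of the $D_e$, and $F$ simulates it with a constant frame.

\section{Which strings lose}

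\subsection*{Reassigning descriptions}

\begin{lemma}\label{reassign}
Let $W$ be an enumerable fix-free set, and let $n,g,d\in\mathbb N$. If $W$ has at least $2^{n-K(n)-d}$ words of length at most $n+g$, then $G(n)\le g+d+O(\log(g+d+2))$. The constant depends only on $W$.
\end{lemma}

\begin{proof}
Let $c$ be the counting constant. For each triple $(n,g,d)$, enumerate the strings $x$ with $K(x)\le n$. Enumerate also the pairs $(w,y)$ with $w\in W$, $l(w)\le n+g$ and $l(y)=d+c$. Match the two lists in order of appearance. Under the hypothesis of the lemma every $x$ gets a pair.

Describe $x$ by $\sigma wy\sigma^R$, where $\sigma$ is a standard prefix-free code of $(g,d,t)$ and $t=n+g-l(w)$. For a fixed $\sigma$ the strings $wy$ form a fix-free set. The description determines $g,d,t,w,y$, hence $n$, hence $x$. So we have defined a fix-free decompressor. The length of the description is
$$
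n+g+d+O(\log(g+d+2))-t+O(\log(t+2)),
$$
and the sum of the last two terms is bounded above by a constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{all}]
Let $n-O(1)\le K(x)\le n$, and put $g=\max\{0,\KF(x)-n\}$. Then $g\le G(n)$ and $g=\KF(x)-K(x)+O(1)$.

Let $Z\ge1$ be the number of words of length at most $n+g$ in the domain of $F$. Take the least integer $d\ge0$ with $Z\ge2^{n-K(n)-d}$. If $d>0$, we can specify $x$ by a shortest $V$-description of $n$, prefix-free codes of $g$ and $d$, and the ordinal number of a description of $x$ among these $Z$ words. This number is written with exactly $n-K(n)-d+1$ bits, so the whole is self-delimiting. Hence
$$
n-O(1)\le K(x)\le n-d+O(\log(g+d+2)),
$$
and so $d=O(\log(g+2))$. By Lemma~\ref{reassign},
\begin{equation}\label{same}
g\le G(n)\le g+O(\log(g+2)).
\end{equation}
For $n=K(x)$ this is the first claim.

In the second claim, the bound $\le1/2$ follows from Theorem~\ref{main}. That theorem also gives $\limsup G(n)/\log\log n\ge1/2$, because $\KF(x)\le K(x)+G(K(x))$. Given an infinite sequence and a large $n$, take its longest prefix $x$ with $K(x)\le n$. Appending a bit increases complexity by $O(1)$, so $K(x)\ge n-O(1)$. Now~\eqref{same} gives the bound $\ge1/2$.
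\end{proof}

\subsection*{From a model to a code}

We turn to Theorem~\ref{formula} and assume that $j$ is large. The model $\varphi\equiv1$ shows that $\kappa(j)=O(\log j)$. Also
\begin{equation}\label{twopart}
K(j)\le\kappa(j)+O(\log\log j).
\end{equation}
Indeed, given $e$ and $k$, we can enumerate the numbers for which $e$ is a model of size at most $2^k$, and there are at most $2^k$ of them. So each has complexity at most $K(e)+k+O(\log(k+2))$.

We now construct an enumerable fix-free set $W$. Let $\sigma$ be a $V$-description of a pair $(e,k)$, and let $\varphi$ be the function computed by $e$. Put $r=l(\sigma)$ and $a=\max\{0,k-r+2\}$. If $2^i\ge4\max\{r,a\}$, let $T_i$ consist of the strings of length $2^i$ that begin with $\sigma$, end with $\sigma^R$, and whose second half begins with $a$ zeros. For smaller $i$ let $T_i$ be empty. Put $w\in T_j$ into $W_\sigma$ if
\begin{itemize}
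\item $\varphi(j)=1$;
\item $\varphi(i)=0$ for every $i<j$ such that $T_i$ contains a prefix or a suffix of $w$.
\end{itemize}
These conditions are enumerable and make $W_\sigma$ fix-free. The domain of $V$ is prefix-free, so the union $W$ of all the $W_\sigma$ is fix-free too.

Take a model attaining $\kappa(j)$, and let $k$ be the logarithm of its size, rounded up. Change the model so that it returns $0$ on all numbers whose parity differs from that of $j$. This adds $O(1)$ to its complexity and does not increase its size. Call the new model $e$, and let $\sigma$ be a shortest description of $(e,k)$. Then
$$
2r+a=\max\{2r,\ r+k+2\}\le\kappa(j)+O(\log\log j).
$$
In particular, $T_j$ is not empty.

Choose $w\in T_j$ at random. Fewer than $2^k$ numbers $i<j$ are not ruled out, and all of them are at most $j-2$. For such an $i$, the $2^i$-bit prefix of $w$ lies in the first quarter of $w$, where only $\sigma$ is fixed. So it belongs to $T_i$ with probability at most $2^{-r-a}\le2^{-k-2}$. The same holds for the suffix. Hence at least half of $T_j$ lies in $W$, which gives at least $2^{2^j-2r-a-1}$ words of length $2^j$.

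Apply Lemma~\ref{reassign} with $n=2^j$, $g=0$ and $d=\max\{0,\,2r+a+1-K(2^j)\}$. Using~\eqref{twopart} and $K(2^j)=K(j)+O(1)$, we obtain
$$
G(2^j)\le\kappa(j)-K(j)+O(\log\log j).
$$

\subsection*{From a code to a model}

\begin{lemma}\label{model}
Let $W$ be an enumerable fix-free set, and let $m$ be an integer with $2\le m\le2^{j-2}$. If $W$ contains at least a fraction $2^{-m}$ of the strings of some length $n\in[2^{j-1},2^{j+1}]$, then $\kappa(j)\le m+O(\log m)$. The constant depends only on $W$.
\end{lemma}

This lemma completes the proof of Theorem~\ref{formula}. Indeed, $g=G(2^j)$ is $O(\log j)$ by Theorem~\ref{main}. By counting, the domain of $F$ has at least $2^{2^j-K(j)-O(1)}$ words of length at most $2^j+g$, and at least half of them have length at least $2^{j-1}$. There are fewer than $2^{2^j+g+1}$ strings of these lengths. So the lemma applies to one of the lengths with $m=K(j)+g+O(1)$, and gives $\kappa(j)\le K(j)+G(2^j)+O(\log\log j)$.

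\begin{proof}
For $i\ge2$, an \emph{$i$-node} is a string of length $2^{i-2}$. Its \emph{leaves} are its extensions of length $2^{i+1}$. Its \emph{load} is the fraction of its leaves that have a prefix of length at least $2^{i-1}$ in $W$. Loads grow as $W$ is enumerated.

\emph{Step 1: many nodes are loaded.} We claim that, after reversing all words of $W$ if necessary, there are powers of two $\delta,\eta\le1$ with
\begin{equation}\label{de}
\delta\ge2^{-m/2-2},\qquad \delta\eta\ge2^{-m}/(8m),
\end{equation}
such that eventually at least a fraction $\delta$ of the $j$-nodes have load at least $\eta$.

For a $j$-node $u$, let $\alpha(u)$ be the fraction of its $n$-bit extensions that are in $W$. The final load of $u$ is at least $\alpha(u)$. Put $\delta_0=2^{-\lceil m/2\rceil-1}$, and let $A$ consist of the fraction $\delta_0$ of the nodes with the largest $\alpha$. Define $B$ in the same way for suffixes. The $n$-bit strings with a prefix in $A$ and a suffix in $B$ have density $\delta_0^2\le2^{-m}/4$. So, up to reversal, the $n$-bit words of $W$ with no prefix in $A$ have density at least $2^{-m}/4$.

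Sort the nodes by decreasing $\alpha$. Those outside $A$ fall into at most $m$ blocks, with relative ranks in $(\delta,2\delta]$ for $\delta=\delta_0,2\delta_0,\ldots,1/2$. For some block, the largest value $\alpha^*$ in it satisfies $\delta\alpha^*\ge2^{-m}/(4m)$. The nodes before this block form a fraction $\delta$ and have $\alpha\ge\alpha^*$. Rounding $\alpha^*$ down to a power of two gives $\eta$.

\emph{Step 2: the model.} We consider only the numbers $i\ge2$ with $i\equiv j\pmod3$; on all others the model returns $0$. In the notation of Section~\ref{sec:lower}, put $\pi_i=p(2^{i-2})$. Then $\pi_{i+3}=p(2^{i+1})$.

Say that $i$ becomes \emph{heavy} at the first moment when at least a fraction $\delta$ of the $i$-nodes have load at least $\eta$. The words $w$ with length in $[2^{i-1},2^{i+1}]$ then satisfy $\sum2^{-l(w)}\ge\delta\eta$. These ranges of lengths are disjoint, so by Kraft's inequality at most $1/(\delta\eta)$ numbers become heavy. By Step~1, $j$ is one of them.

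When $i$ becomes heavy we have $\pi_i\ge\delta$. Define the \emph{threshold} of $i$ as the multiple of $\delta/2$ that lies in $(\pi_i-\delta,\ \pi_i-\delta/2]$ at that moment. There are at most $2/\delta$ possible thresholds.

As the heavy numbers appear, pack them into boxes of capacity $1/\eta$. A box holds numbers with a common threshold, and a new box is opened only when all boxes for that threshold are full. At most $1/\delta$ boxes are full and at most $2/\delta$ are not. Hence the box that receives $j$ is specified by $\log(1/\delta)+O(\log m)$ bits: its ordinal number, $\delta$, $\eta$, $j\bmod3$, and whether $W$ was reversed. From these data we can compute its threshold $\theta$ and enumerate its contents.

Call an $i$-node \emph{crowded} if more than a fraction $1-\eta$ of its leaves are in $P(2^{i+1})$. Say that $i$ is \emph{rejected} once the fraction of crowded $i$-nodes exceeds $\theta$. On input $i$, our program $e$ waits until $i$ is rejected or enters the box. It returns $0$ if $i$ is rejected at that moment, and $1$ otherwise. Thus
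$$
K(e)\le\log(1/\delta)+O(\log m).
$$

\emph{Step 3: why it works.} Consider the moment when $j$ becomes heavy. Every crowded $j$-node is in $P(2^{j-2})$. So is every $j$-node with load at least $\eta$. Such a node is not crowded, because a leaf with a prefix in $W$ cannot be a proper prefix of a word of $W$. The fraction of crowded $j$-nodes is therefore at most $\pi_j-\delta<\theta$. So $j$ is not rejected, and $e$ is a model for $j$.

The program returns $1$ on at most $1/\eta$ numbers. Suppose it is undefined on some $i<j$. Then $i$ is not rejected at the moment under consideration. So at least a fraction $\pi_i-\theta$ of all $i$-nodes are in $P(2^{i-2})$ and not crowded. Each of them has at least a fraction $\eta$ of its leaves outside $P(2^{i+1})$. Hence $\pi_i-\pi_{i+3}\ge\eta(\pi_i-\theta)$, that is,
$$
\pi_{i+3}-\theta\le(1-\eta)(\pi_i-\theta).
$$
The sequence $\pi_i-\theta$ is non-increasing, is at most $1$, and is still at least $\delta/2$ at $i=j$. So there are at most $\eta^{-1}\ln(2/\delta)$ such $i$, and the size of the model is $O(m/\eta)$.

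By~\eqref{de}, both $2K(e)$ and $K(e)+\log(\text{size of }e)$ are at most $m+O(\log m)$.
\end{proof}

Technical remark: the sets $T_i$ use one length in each scale. This is why Theorem~\ref{formula} concerns powers of two, while Theorems~\ref{main}--\ref{all} have no such restriction. We do not have a formula for $G(n)$ for arbitrary $n$.

\section{Acknowledgments}

The view of a restricted domain as an allocation game, and the division of Alice's capital among the functions $q_c$, are taken from~\cite{ars}. Forcing an allocator to waste space goes back to G\'acs~\cite{gacs}. The independence of the two ends of a long word is used in~\cite{abk} for codes whose lengths are known in advance. Finding a label through a marker, so that it survives shifts, is the idea of anchors in file fingerprinting~\cite{manber}. Packing an enumeration into boxes is a standard device of algorithmic statistics~\cite{vs}.

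\end{document}
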